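# THE COMPLEXITY OF CONVEX SEMI-INFINITE PROGRAMMING WITH γ-ACTIVE CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Martínez-Legaz, Todorov and Zetina defined the γ-active constraints of a convex system in two ways, through subdifferentials and through linearization by conjugates. We study how often these constraints must be inspected, at feasible points found by ratio tests, in order to maximize a linear function exactly. We assume the Slater condition and a feasible set lying within distance $R$ of a known feasible point. Only inspections are counted, and the worst case is taken over all dimensions. Put $\rho=R/\gamma$. With the first definition the answer is $\Theta(\rho^2)$. With the second, provided that the system is aggregated into a single convex inequality, it is $\Theta(\rho^{1/2})$ for deterministic methods. For randomized methods it is then $\rho^{2/5}$, up to a factor $O((\log\rho)^{2/5})$. We also show that exact minimization of an $L$-Lipschitz convex function with a minimizer of norm at most $R$ takes $\Theta((LR/\varepsilon)^{2/5})$ calls to an oracle returning all affine minorants that are $\varepsilon$-accurate at the query point.

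**Keywords** Active constraints; ε-subdifferential; Oracle complexity; Semi-infinite programming.

**Mathematics Subject Classification** 90C34; 90C25; 90C60.

## 1. INTRODUCTION

Many methods of linear and convex programming examine the constraints that are active at a feasible point and then move to another feasible point. In semi-infinite programming a boundary point may have no active constraint at all. Goberna, López and Todorov [8] therefore proposed, for linear systems, to examine the constraints that become active within a distance $\gamma$. Martínez-Legaz, Todorov and Zetina [11] extended this idea to convex systems in two ways and obtained closely parallel results for both. In this article we ask how efficiently a problem can be solved with each kind of information.

We consider problems of the form

$$\operatorname{Sup}\ v'x\qquad \text{s.t. } f_t(x)\le 0,\quad t\in T, \tag{1}$$

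where $\|v\|=1$, the index set $T$ is arbitrary, and the functions $f_t:\mathbb R^n\to\mathbb R$ are convex. The feasible set is $F$, and $B$ and $\bar B$ are the open and closed Euclidean unit balls. We always assume that $0\in F\subset R\bar B$ and that the Slater condition holds, that is, all the $f_t$ are negative at some common point.

We call (1) *aggregated* if $T$ is a singleton. Any system whose supremum $f=\sup_t f_t$ is finite valued and negative somewhere can be put in this form.

The two notions of [11] are the following, except that we record the right-hand sides along with the normal vectors.

**Definition 1.** For $x\in F$ and a fixed $\gamma>0$, let

$$A_\partial(x):=\{(g,g'y)\mid t\in T,\ y\in x+\gamma B,\ f_t(y)=0,\ g\in\partial f_t(y)\},$$

$$A_L(x):=\{(u,f_t^*(u))\mid t\in T,\ u'y=f_t^*(u)\text{ for some }y\in x+\gamma B\}.$$

Here $f_t^*$ is the conjugate of $f_t$. A pair $(u,\beta)$ represents the inequality $u'y\le\beta$. All these inequalities are valid on $F$, and $A_\partial(x)\subset A_L(x)$, with equality for linear systems. The inclusion may be strict [11, Example 26].

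**Example 2.** Take the constraint $\|x\|-R\le0$ and a point $x$ of norm $R$. A direction making an angle $\theta$ with $x$ occurs in $A_\partial(x)$ when $2R\sin(\theta/2)<\gamma$. It occurs in $A_L(x)$ when $2R\sin^2(\theta/2)<\gamma$.

We measure efficiency in the manner of Nemirovski and Yudin [13].

**Definition 3.** A *method* is given $n$, $v$, $R$ and $\gamma$. In one *round* it submits a query, consisting of two points $a,b\in R\bar B$. If $a\notin F$, it is told so. Otherwise it receives the point $x$ of $[a,b]\cap F$ nearest to $b$ (a ratio test), together with $A_\partial(x)$ or $A_L(x)$, according to the notion in use. Computation with the information received is exact and free.

The *deterministic complexity* of a class of problems is the least $N$ such that, in every dimension, some deterministic method finds an optimal solution of each problem in the class within $N$ rounds. The *randomized complexity* is defined likewise, with success probability at least $2/3$ on each problem.

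**Theorem 4.** *Under the above assumptions, the following statements hold as $\rho:=R/\gamma\to\infty$, with absolute constants.*

(i) *With $A_\partial$, both complexities are $\Theta(\rho^2)$, for arbitrary systems and also for aggregated problems. With $A_L$, both are $\Theta(\rho^2)$ for arbitrary systems.*

(ii) *With $A_L$, the deterministic complexity of aggregated problems is $\Theta(\rho^{1/2})$.*

(iii) *With $A_L$, the randomized complexity of aggregated problems is $\Omega(\rho^{2/5})$ and $O((\rho\log\rho)^{2/5})$.*

*The lower bounds in* (ii) *and* (iii) *hold even for finding a feasible point whose value is less than $R/8$ below the optimum.*

For aggregated problems, then, the two notions differ by a fourth power, and by nearly a fifth power if randomization is allowed. The randomized method makes only one random choice, yet no deterministic method attains its exponent. The logarithmic gap in (iii) is left open.

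The counterpart of $A_L$ for unconstrained minimization is the $\varepsilon$-subdifferential

$$\partial_\varepsilon f(x):=\{g\mid f(x)+f^*(g)-g'x\le\varepsilon\}.$$

Here we obtain the exact order.

**Theorem 5.** *Consider the convex $L$-Lipschitz functions $f:\mathbb R^n\to\mathbb R$ that have a minimizer in $R\bar B$. Suppose that a call at any $x\in\mathbb R^n$ returns $\partial_\varepsilon f(x)$ and the restriction of $f^*$ to this set. In the worst case over all dimensions, finding an exact minimizer takes $\Theta((LR/\varepsilon)^{2/5})$ calls as $LR/\varepsilon\to\infty$, for deterministic and for randomized methods.*

All our lower bounds use a dimension polynomial in $R/\gamma$ or $LR/\varepsilon$.

The results of [8, 11], like recent descriptions of normal cones to infinite systems [4], concern the information available at a single point. Selecting constraints by their distance from a feasible point is also the principle of the working set method of Johnson and Guestrin [10].

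The closest complexity results concern minimization over balls of radius $\gamma$. Carmon et al. [3] showed that approximate minimization takes about $\rho^{2/3}$ such steps, up to logarithmic factors, and that randomization does not improve the exponent. Gruntkowska et al. [9] proved that repeated ball minimization terminates in $O(\rho^2)$ steps, and Richtárik and Li [14] proved this sharp for that iteration. Statement (i) is an adaptation of these ideas and serves as a benchmark. Our main contributions are (ii), (iii) and Theorem 5.

The $\varepsilon$-descent method of Bertsekas and Mitter [2] gains $\varepsilon$ per iteration, which gives a bound of order $LR/\varepsilon$. A call in Theorem 5 reveals $f$ on a ball of radius $\varepsilon/(2L)$, so the approach of [3] leads to the exponent $2/3$. We know of no earlier bound with a smaller exponent. The usual lower bounds for local oracles do not apply, because $A_L(x)$ and $\partial_\varepsilon f(x)$ carry information about points far from $x$.

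Our methods use several known ideas. These are the parametric objective of Gass and Saaty [7], the balance of length against turning angle in the approximation of convex sets [5], and recursive regularization [1]. Dvurechensky and Nesterov [6] have a related square-root estimate for following a path of minimizers of a self-concordant function. Our lower bounds start from Nemirovski's chain of shifted affine functions [12] and the standard coupling argument for randomized methods [3, 16]. What we add are convex terms that conceal the chain from a nonlocal oracle.

Section 2 collects the tools. Section 3 treats the subdifferential notion, Section 4 the linearization, and Section 5 the $\varepsilon$-subdifferential.

## 2. PRELIMINARIES

We write $t^+=\max\{t,0\}$ and $t^-=\max\{-t,0\}$, componentwise for vectors. For a compact convex set $F$, let $\sigma_F$ be its support function, and let $F(u)=\partial\sigma_F(u)$ be the set of maximizers of $u'y$ over $F$. For $x\in F$, define the open cone

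$$U_F(x):=\{u\mid \sigma_F(u)-u'x<\gamma\|u\|\}.$$

If $0\in\operatorname{int}F$, the *gauge constraint* of $F$ is $f(x):=\inf\{t>0\mid x\in tF\}-1\le0$. It defines an aggregated problem that satisfies the Slater condition.

Suppose that $F=\{f\le0\}$, where $f$ is finite, convex and negative somewhere. By [15, Corollary 23.7.1],

$$u\ne0,\ y\in F(u)\quad\Longrightarrow\quad f(y)=0\ \text{ and }\ \lambda u\in\partial f(y)\text{ for some }\lambda>0. \tag{2}$$

The next lemma is the standard estimate for projected subgradient steps; see [17].

**Lemma 6.** *Let $C=y_1+r\bar B$ and $\|g_i\|\le L$, and let $y_{i+1}$ be the projection of $y_i-rg_i/(L\sqrt M)$ onto $C$. Then $\sum_{i=1}^M g_i'(y_i-y)\le Lr\sqrt M$ for all $y\in C$.*

*Proof.* With $\alpha=r/(L\sqrt M)$, sum the inequalities $2\alpha g_i'(y_i-y)\le\|y_i-y\|^2-\|y_{i+1}-y\|^2+\alpha^2L^2$. □

**Lemma 7.** *Let* (1) *be aggregated and let $x\in F$.*

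(i) *The set $A_L(x)$ determines $U_F(x)$, as well as $\sigma_F(u)$ and $F(u)$ for every $u\in U_F(x)$.*

(ii) *For a gauge constraint, $U_F(x)$ and the restriction of $\sigma_F$ to it determine $A_L(x)$.*

*Proof.* (i) Let $f$ be the constraint function. A pair $(u,f^*(u))$ belongs to $A_L(x)$ exactly when $f^*(u)-u'x<\gamma\|u\|$. We have $f^*\ge\sigma_F$, and by (2) equality holds at some positive multiple of each $u\ne0$. Hence $u\in U_F(x)$ if and only if $(\lambda u,\beta)\in A_L(x)$ for some $\lambda>0$ and some $\beta$. In that case $\sigma_F(u)$ is the least of the quotients $\beta/\lambda$. Since $U_F(x)$ is open, $\partial\sigma_F$ is determined on it too.

(ii) Here $f^*=1$ on $\{\sigma_F\le1\}$ and $f^*=+\infty$ elsewhere. Thus $A_L(x)$ consists of the pairs $(u,1)$ with $u\in U_F(x)$ and $\sigma_F(u)\le1<u'x+\gamma\|u\|$. □

**Lemma 8.** *Let $F$ and $G$ be compact convex sets with $0$ in their interiors, let $x\in F\cap G$, and let $\Omega$ be an open set with $F\cap\Omega=G\cap\Omega$. Suppose that $F(u)\subset\Omega$ for all $u\in U_F(x)$ and $G(u)\subset\Omega$ for all $u\in U_G(x)$. Then the gauge constraints of $F$ and $G$ have the same set $A_L(x)$.*

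*Proof.* If $u\in U_F(x)$, a point of $F(u)$ is a local, hence global, maximizer of $u'y$ over $G$. So $\sigma_G(u)=\sigma_F(u)$ and $u\in U_G(x)$. Exchange the roles of $F$ and $G$ and apply Lemma 7(ii). □

In the lower bounds, the output of a method that makes $N-1$ queries is regarded as an $N$th query. For problem (1) we may assume that the output lies in $R\bar B$, and we take both $a$ and $b$ equal to it.

**Lemma 9.** *Let $P_1,\dots,P_N$ be disjoint sets of coordinates, each with at least $2ND$ elements. Associate a problem with every $(i_1,\dots,i_N)\in P_1\times\dots\times P_N$. Assign to each possible query a set of at most $D$ coordinates, which it is said to touch. Suppose that, for every $k$, the answer to a query touching none of $i_k,\dots,i_N$ depends only on the query and on $i_1,\dots,i_k$. Then every randomized method has a problem on which, with probability at least $1/2$, its $N$th query does not touch $i_N$.*

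*Proof.* Choose the $i_j$ independently and uniformly. For each $k$, the hypothesis gives an answering rule that depends only on the query and on $i_1,\dots,i_k$. Extend this rule arbitrarily to all queries, and simulate the method using the $k$th rule in round $k$. On inconsistent histories the method may act arbitrarily.

In the simulation the $k$th query is independent of $i_k,\dots,i_N$, so it touches one of them with probability at most $1/(2N)$. With probability at least $1/2$ this happens for no $k\le N$. In that event the simulated and true runs coincide, by induction on the rounds. Averaging over $(i_1,\dots,i_N)$ gives the claim. □

In Sections 3 and 4, the hard problems have variables $z=(h,x)$ and objective $h\in\mathbb R$. A query *touches* a coordinate $i$ of $x$ if $|a_i|>1$ or $|b_i|>1$. We may therefore take $D=2R^2$.

## 3. COMPLEXITY VIA THE SUBDIFFERENTIAL

### 3.1. The Upper Bound

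We begin with a variant of the feasibility tests in [11].

**Lemma 10.** *Let $x\in F$ and $y\in x+\gamma B$. Then $y\in F$ if and only if $y$ satisfies all the inequalities in $A_\partial(x)$. The same holds for $A_L(x)$.*

*Proof.* It suffices to show that an infeasible $y$ violates an inequality in $A_\partial(x)$. Let $f_t(y)>0$. Moving from $x$ towards a Slater point gives $\tilde x\in x+\gamma B$ with $f_t(\tilde x)<0$. Take $z\in\,]\tilde x,y[$ with $f_t(z)=0$, and take $g\in\partial f_t(z)$. Then $g'(\tilde x-z)<0$, so $g'y>g'z$. □

**Proposition 11.** *With either notion, $\lfloor4\rho^2\rfloor+1$ rounds suffice to solve* (1) *deterministically.*

*Proof.* We follow the argument of [9]. Let $x_0=0$. By Lemma 10, one round yields a maximizer $x_{k+1}$ of $v'y$ over $F\cap(x_k+\frac\gamma2\bar B)$. Once an iterate is optimal, so are the later ones.

Suppose that $x_{k+1}$ is not optimal. Then $C=\{y\in F\mid v'y\ge v'x_{k+1}\}$ does not meet $x_k+\frac\gamma2B$, because a common point would be a local maximizer with the same value as $x_{k+1}$. So $x_{k+1}$ is the projection of $x_k$ onto $C$, at distance $\gamma/2$. For an optimal $x^*$ this gives

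$$\|x_{k+1}-x^*\|^2\le\|x_k-x^*\|^2-\gamma^2/4,$$

which can happen at most $4\rho^2$ times. □

### 3.2. The Lower Bound

**Proposition 12.** *If $\rho\ge6\sqrt{N+1}$, no method with $N-1$ rounds solves every linear system with probability greater than $1/2$. The same holds for aggregated problems with $A_\partial$.*

*Proof.* Scale so that $R=6\sqrt{N+1}$ and $\gamma\le1$. Consider the system

$$h-\tfrac12x_{i_1}\le3,\qquad x_{i_{j-1}}-\tfrac12x_{i_j}\le3\ \ (2\le j\le N),\qquad x_{i_N}\le6,\qquad u'z\le R\ \ (\|u\|=1).$$

Its optimal value is $6$, and optimality forces $x_{i_j}=6$ for all $j$.

Suppose that a query touches none of $i_k,\dots,i_N$. The inequalities of the second and third groups that involve only these coordinates then hold strictly within distance $1$ of the segment, since $3/2+\sqrt5/2<3$. Deleting them changes neither the answer nor the feasible set within distance $\gamma$ of the segment. The remaining system depends only on $i_1,\dots,i_k$.

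For the gauge constraint of the same set $F$, the set $A_\partial(z)$ consists of the pairs $(u,1)$ such that $u$ is normal to $F$ at some $y\in z+\gamma B$ with $u'y=1$. It thus depends only on $F\cap(z+\gamma B)$.

In both cases Lemma 9 gives a problem on which the output has $|x_{i_N}|\le1$ with probability at least $1/2$. □

Propositions 11 and 12 prove Theorem 4(i).

## 4. COMPLEXITY VIA THE LINEARIZATION

Throughout this section the problem is aggregated and the rounds return $A_L$. We assume $n\ge2$, since one round suffices when $n=1$.

### 4.1. Rotating a Supporting Hyperplane

Suppose that a round has returned a boundary point $x_0$. By Lemma 7 we know a unit vector $u_0$ with $x_0\in F(u_0)$. Choose a unit vector $\bar u\perp u_0$ and $\omega\in[0,\pi]$ such that

$$u(\theta):=u_0\cos\theta+\bar u\sin\theta$$

satisfies $u(\omega)=v$. Put $\theta_0=0$.

The *rotation* proceeds from $x_k\in F(u(\theta_k))$ as follows. If $v\in U_F(x_k)$, Lemma 7 gives the solution set $F(v)$, and we stop. Otherwise the continuous function $\sigma_F(u(\theta))-u(\theta)'x_k$ vanishes at $\theta_k$ and is at least $\gamma$ at $\omega$. Let $\theta_{k+1}\in\,]\theta_k,\omega[$ be the first point at which it equals $\gamma/2$. By Lemma 7 we know $\theta_{k+1}$ and a point $x_{k+1}\in F(u(\theta_{k+1}))$. We complete the step by spending one round with $a=b=x_{k+1}$.

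**Lemma 13.** *The rotation stops after a number $K$ of steps with the following properties.*

(i) *$K\le\sqrt{12\pi\rho}$.*

(ii) *Let $x^*$ be optimal, and let $\tau>0$ satisfy $\min\{u_0'(x_0-x^*),\,v'(x^*-x_0)\}\le\tau R$. Then*

$$K\le2J+\sqrt{28\tau\rho J},\qquad\text{where }J=\pi\log(1+1/\tau).$$

*Proof.* Suppose that $K\ge1$ steps have been made, and put $d_k=x_{k+1}-x_k$ for $0\le k<K$. We have $u(\theta_k)'d_k\le0$ and $u(\theta_{k+1})'d_k=\gamma/2$. Hence there are $\phi_k\in[\theta_k,\theta_{k+1}[$ and $\ell_k>0$ such that

$$u(\theta)'d_k=\ell_k\sin(\theta-\phi_k)\quad\text{for all }\theta. \tag{3}$$

Setting $\alpha_k=\theta_{k+1}-\phi_k$, we get

$$\ell_k\alpha_k\ge\gamma/2,\qquad\sum\alpha_k\le\pi. \tag{4}$$

Taking $\theta=0$ in (3) gives $\sum\ell_k\sin\phi_k=u_0'(x_0-x_K)\le2R$. Taking $\theta=\pi/2$, and telescoping separately over $\phi_k\le\pi/2$ and $\phi_k>\pi/2$, gives $\sum\ell_k|\cos\phi_k|\le4R$. Therefore $\sum\ell_k\le6R$. By (4) and the Cauchy–Schwarz inequality, $K^2\gamma/2\le6\pi R$, which proves (i).

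For (ii), multiply the identity

$$\sin(\omega-\theta_K)\,u_0=\sin\omega\;u(\theta_K)-\sin\theta_K\;v$$

by $x_K-x^*$. Since $0<\theta_K<\omega$, it follows that $u_0'x_K\ge u_0'x^*$. Using (3) at $\theta=0$ and at $\theta=\omega$, we obtain

$$\sum\ell_k\sin\phi_k\le u_0'(x_0-x^*),\qquad\sum\ell_k\sin(\omega-\phi_k)\le v'(x^*-x_0).$$

Consequently $\sum\ell_kw(\phi_k)\le7\tau R$ for one of the two weights $w(\theta)=\tau+\sin\theta$ and $w(\theta)=\tau+\sin(\omega-\theta)$.

Either weight is 1-Lipschitz. It also satisfies $\int_0^\omega d\theta/w\le J$, because $\sin\theta\ge2\theta/\pi$ on $[0,\pi/2]$. The numbers $J_k=\int_{\phi_k}^{\theta_{k+1}}d\theta/w$ therefore satisfy

$$\sum J_k\le J,\qquad J_k\ge\tfrac12\min\{1,\alpha_k/w(\phi_k)\}.$$

At most $2J$ steps have $\alpha_k>w(\phi_k)$. The other steps satisfy $\gamma/2\le2J_k\ell_kw(\phi_k)$ by (4). By Cauchy–Schwarz there are at most $\sqrt{28\tau\rho J}$ of them. □

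A round with the segment $[0,Rv]$ returns a boundary point, so we have the following consequence.

**Corollary 14.** *Every aggregated problem can be solved deterministically in at most $1+\sqrt{12\pi\rho}$ rounds.*

### 4.2. A Random Starting Hyperplane

By Lemma 13(ii), the rotation is short if its first hyperplane passes near a solution, even when $x_0$ is far from that solution. Subgradient steps produce starting points that are good on average.

**Proposition 15.** *For $\rho\ge2$, there is a randomized method that always finds an optimal solution of an aggregated problem and uses $O((\rho\log\rho)^{2/5})$ rounds in expectation.*

*Proof.* Let $M=\lceil(\rho\log\rho)^{2/5}\rceil$. Generate $y_1=0,y_2,\dots,y_M$ as in Lemma 6, with $r=R$ and $L=1$. To define $g_i$, query the segment $[0,y_i]$ and let $x_i$ be the point returned.

If $x_i=y_i$, put $g_i=-v$. Otherwise, separating $]x_i,y_i]$ from $F$ gives a unit vector $g_i$ with $x_i\in F(g_i)$ and $g_i'(y_i-x_i)\ge0$. Lemma 7 allows us to find such a vector.

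Fix an optimal $x^*$ and put $\delta_i=g_i'(x_i-x^*)$. In both cases $0\le\delta_i\le g_i'(y_i-x^*)$, so that $\sum\delta_i\le R\sqrt M$.

Now choose $i$ uniformly from $\{1,\dots,M\}$. If $x_i\ne y_i$, start the rotation at $x_i$ with $u_0=g_i$. If $x_i=y_i$, use one round to move from $x_i$ in the direction $v$ to the boundary of $F$, and start there with any unit normal. In both cases Lemma 13(ii) applies with $\tau=\delta_i/R+M^{-1/2}$.

We have $\mathbb E\tau\le2M^{-1/2}$ and $J\le\bar J:=\pi\log(1+\sqrt M)$. By Jensen's inequality, the expected number of rounds is at most

$$M+1+2\bar J+\bigl(56\rho\bar J/\sqrt M\bigr)^{1/2}=O(M).\qquad\square$$

Stopping after three times this bound gives the upper bound of Theorem 4(iii), by Markov's inequality.

### 4.3. The Deterministic Lower Bound

In this subsection and the next we use the notation

$$S=20N,\qquad R=4S\sqrt N,\qquad\eta=N^{-1/2},\qquad s=s(z)=\eta h,$$

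$$p_0(z)=\|z\|-R+1,\qquad p_j(z)=s-x_{i_j}-8j\quad(1\le j\le N). \tag{5}$$

To increase $s$, a method must discover the coordinates $i_j$ one after another. After each query we bend the constraints that are in use at the returned point, so that the later constraints cannot be seen from it. The total amount of bending is small enough to leave a much better point feasible.

**Proposition 16.** *Let $\rho\ge320N^2$. For every deterministic method with $N-1$ rounds there is an aggregated problem on which the output is infeasible or has value at least $R/8$ below the optimum.*

*Proof.* Scale so that $R$ is as above. Then $\gamma\le\eta/4$. Divide the coordinates of $x$ into sets $P_1,\dots,P_{N+1}$, each with more than $2R^2N$ elements.

*Step 1: the answers.* Let $I_{kl}\ne\emptyset$ be the set of coordinates in $P_l$ touched by none of the first $k$ queries. On receiving the $k$th query $[a_k,b_k]$, choose $i_k\in I_{kk}$, which defines $p_k$, and put

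$$q_k(z)=\max_{k<l\le N+1}\ \max_{i\in I_{kl}}\ \frac{s-x_i-4(k+l)}{l-k}.$$

For $z\in[a_k,b_k]$ we have

$$p_k(z)\le1\ \Longrightarrow\ s\le8k+2\ \Longrightarrow\ q_k(z)\le-1. \tag{6}$$

We shall also choose a vector $\lambda_k=(\lambda_{kj})_{j=0}^N\ge0$ with $\|\lambda_k\|\le1$ and $\lambda_{kj}=0$ for $j>k$. Given $\lambda_1,\dots,\lambda_r$, define

$$\varphi_{rj}=p_j+\eta\sum_{k=1}^r\lambda_{kj}q_k^+,\qquad\Phi_r=\Bigl(\sum_{j=0}^r(\varphi_{rj}^+)^2\Bigr)^{1/2},\qquad F_r=\{\Phi_r\le1\}.$$

The functions $\Phi_r$ are convex, vanish at $0$, and increase with $r$. Thus $0\in\operatorname{int}F_r$, and $F_r\subset R\bar B$ because of $p_0$.

By (6), neither the set $F_k\cap[a_k,b_k]$ nor the values of the $\varphi_{kj}$ on it depend on $\lambda_k$. We may therefore choose $\lambda_k$ as follows. If $a_k\notin F_k$, put $\lambda_k=0$. Otherwise let $z_k$ be the point of $F_k\cap[a_k,b_k]$ nearest to $b_k$, and put

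$$\lambda_{kj}=\varphi_{kj}(z_k)^+\qquad(0\le j\le k).$$

Answer the $k$th query according to the gauge constraint of $F_k$. We show in Step 3 that all these answers are correct for $F_N$.

*Step 2: each $\Phi_r$ is 4-Lipschitz.* Let $\Delta$ denote differences between two points, and let $\xi_l$ be the norm of the part of $\Delta x$ in $P_l$. The vector $(\Delta p_j)_{1\le j\le r}$ has norm at most $|\Delta h|+\|\Delta x\|$. Hence the map $(p_j)_{0\le j\le r}$ is $\sqrt3$-Lipschitz. Moreover, by Cauchy–Schwarz,

$$\Bigl\|\eta\sum_k\lambda_k\,\Delta(q_k^+)\Bigr\|\le\eta\sum_k|\Delta q_k|\le|\Delta h|+\Bigl(\sum_k\sum_{l>k}\frac{\xi_l^2}{(l-k)^2}\Bigr)^{1/2}\le|\Delta h|+\sqrt2\,\|\Delta x\|.$$

The last expression is at most $\sqrt3\|\Delta z\|$, and $2\sqrt3<4$.

*Step 3: consistency.* Fix $k$ and consider the open set

$$\Omega=\{z\mid s-x_i<4(k+l+1)\text{ for all }l>k,\ i\in I_{kl}\},$$

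which contains $\{q_k\le0\}$. For $j>k$ we have $I_{jl}\subset I_{kl}$, and therefore $p_j<0$ and $q_j<0$ on $\Omega$. It follows that $F_N\cap\Omega=F_k\cap\Omega$. By (6) and $F_N\subset F_k$, the two sets have the same intersection with $[a_k,b_k]$.

If $a_k\notin F_k$, there is nothing more to check. Otherwise let $r\in\{k,N\}$. Since $z_k\in\Omega$, we have $\varphi_{rj}(z_k)\le\lambda_{kj}$ for all $j\le r$. By Lemma 8 it suffices to prove that $q_k(y)\le0$ whenever $u\in U_{F_r}(z_k)$ and $y\in F_r(u)$.

By (2), $\Phi_r(y)=1$, and we may assume that $u\in\partial\Phi_r(y)$. Step 2 gives

$$u'(y-z_k)<\gamma\|u\|\le\eta. \tag{7}$$

Put $\mu_j=\varphi_{rj}(y)^+$ for $j\le r$ and $\mu_j=0$ for $j>r$, so that $\|\mu\|=1$. The function $t\mapsto\|t^+\|$ is differentiable wherever it is positive. Hence $\Phi_r$ and $\sum_{j\le r}\mu_j\varphi_{rj}$ have the same directional derivatives at $y$, and so the same subdifferential there.

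Suppose that $q_k(y)>0$. Let $\psi$ be the convex function obtained from $\sum_{j\le r}\mu_j\varphi_{rj}$ by replacing $q_k^+$ with $q_k$, for this one index $k$. The replacement changes nothing near $y$, so $u\in\partial\psi(y)$ and $\psi(y)=1$. Since $q_k(z_k)\le-1$ and $0\le\mu'\lambda_k\le1$,

$$\psi(z_k)\le\mu'\lambda_k-\eta\,\mu'\lambda_k\le1-\eta.$$

Thus $u'(y-z_k)\ge\psi(y)-\psi(z_k)\ge\eta$, contradicting (7).

*Step 4: the error.* The output is the $N$th query. If it lies in $F_N$, then $s\le8N+2\le S/2$ by (6), so its value is at most $R/8$.

Let $\Lambda=\sum_k\lambda_k$, so that $\eta\|\Lambda\|\le\sqrt N$. Define $\bar z$ by

$$s=S,\qquad x_{i_j}=S(1+\eta\Lambda_j)\quad(1\le j\le N),$$

with all other coordinates zero. Then $\|\bar z\|\le3S\sqrt N$. Since $x\ge0$, we also have $q_k^+(\bar z)\le S$ for all $k$. Hence $\varphi_{Nj}(\bar z)\le0$ for $j\ge1$, and

$$\varphi_{N0}(\bar z)\le3S\sqrt N-R+1+S\sqrt N=1.$$

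So $\bar z\in F_N$, and its value is $S\sqrt N=R/4$. □

Together with Corollary 14, this proves Theorem 4(ii).

### 4.4. The Randomized Lower Bound

Against a randomized method the set must be fixed in advance, so we bend all the constraints equally.

**Proposition 17.** *Let $\rho\ge6400N^{5/2}$. For every randomized method with $N-1$ rounds there is an aggregated problem on which, with probability at least $1/2$, the output is infeasible or has value at least $R/8$ below the optimum.*

*Proof.* Use the notation (5), with the $i_j$ as in Lemma 9. After scaling, $\gamma\le1/(4S)$. Put

$$w(z)=(s,x^-),\qquad Q=\|w\|^2/S,\qquad\Phi_r=\max\{-S,p_0,\dots,p_r\}+Q,\qquad F_r=\{\Phi_r\le0\}.$$

Then $0\in\operatorname{int}F_r$ and $F_r\subset R\bar B$. The problem is given by the gauge constraint of $F_N$.

On $F_r$ we have $\|w\|\le S$. There $\|\nabla Q\|\le2$, and the subgradients of $\Phi_r$ have norm less than $4$. A coordinatewise computation gives

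$$Q(z)-Q(y)-\nabla Q(y)'(z-y)\ge\|w(z)-w(y)\|^2/S.$$

Let $z\in F_r$, $u\in U_{F_r}(z)$ and $y\in F_r(u)$. By (2), $\Phi_r(y)=0$, and we may assume that $u\in\partial\Phi_r(y)$. Then

$$\frac1S\ge4\gamma>u'(y-z)\ge\Phi_r(y)-\Phi_r(z)+\frac{\|w(z)-w(y)\|^2}S.$$

Since $\Phi_r(z)\le0$, we conclude that

$$\|w(y)-w(z)\|<1,\qquad Q(y)\le Q(z)+2. \tag{8}$$

Suppose that a query touches none of $i_k,\dots,i_N$. The sets $F_k$ and $F_N$ coincide on the open set

$$\Omega=\{p_l+Q<0\text{ for all }l>k\}.$$

Every $z\in F_k$ on the queried segment satisfies $s(z)+Q(z)\le8k+1$, and hence lies in $\Omega$. So the segment meets $F_k$ and $F_N$ in the same set. For such a point $z$, for $r\in\{k,N\}$ and for $y$ as above, (8) gives

$$p_l(y)+Q(y)\le(s(z)+1)+2-8l+(Q(z)+2)\le8k+6-8l<0\qquad(l>k).$$

By Lemma 8, the answer for $F_N$ is the answer for $F_k$, which depends only on $i_1,\dots,i_k$. Thus Lemma 9 applies.

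A feasible output that does not touch $i_N$ has $s\le8N+1$, so its value is at most $R/8$. On the other hand, consider the point with $s=S$, all $x_{i_j}=2S$, and the other coordinates zero. It has $Q=S$ and norm $S\sqrt{5N}$, and all the $p_j$ are at most $-S$ there. It is therefore feasible, with value $R/4$. □

The proof of Theorem 4 is complete.

## 5. COMPLEXITY VIA THE ε-SUBDIFFERENTIAL

We now prove Theorem 5. In this section $\rho=LR/\varepsilon\ge2$, and

$$e_x(g):=f(x)+f^*(g)-g'x.$$

If $g\in\partial f(y)$, then $e_x(g)=f(x)-f(y)-g'(x-y)$.

A call at $x$ determines $f(x)$ and $\partial f(x)$, as the maximum and the set of maximizers of $g'x-f^*(g)$. It also determines $\partial f^*(g)$ whenever $e_x(g)<\varepsilon$. Indeed, every segment from such a $g$ to a point of $\operatorname{dom}f^*$ has an initial part in $\partial_\varepsilon f(x)$, so restricting $f^*$ to that set does not change its subdifferential at $g$. In particular, if $f(x)-\min f<\varepsilon$, the call yields the solution set $\partial f^*(0)$.

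### 5.1. The Upper Bound

We avoid the logarithm of Proposition 15 by constructing a starting point that is nearly optimal at every scale.

**Proposition 18.** *In the setting of Theorem 5, a deterministic method finds a minimizer in $O(\rho^{2/5})$ calls.*

*Proof.* Scale so that $L=R=1$. Put

$$J=\lceil\tfrac15\log_2\rho\rceil,\qquad r_j=4^{-j},\qquad\delta_j=2^{-J-j}\qquad(0\le j\le J).$$

*First phase.* Let $x_{-1}=0$ and $f_0=f$. We construct points $x_j$ with $f_j(x_j)\le\min f_j+\delta_j$, where

$$f_j=f_{j-1}+\frac{\delta_{j-1}}{r_j}\,\|\cdot-x_{j-1}\|\qquad(1\le j\le J).$$

The difference $f_j-f$ is $2^{j+2-J}$-Lipschitz, so $f_j$ is 5-Lipschitz. It has a minimizer in $x_{j-1}+r_j\bar B$. For $j=0$ this is the hypothesis. For $j\ge1$, outside that ball we have $f_j>\min f_{j-1}+\delta_{j-1}\ge f_j(x_{j-1})$.

By Lemma 6 we may take for $x_j$ the best of $25\cdot4^{J-j}$ projected subgradient iterates, the first of which is $x_{j-1}$. The whole phase uses at most $34\cdot4^J$ calls.

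Put $\bar x=x_J$, so that $\|\bar x\|\le4/3$. The values $f_j(x_j)$ are nonincreasing in $j$. Hence $f_j(\bar x)\le f_J(\bar x)\le\min f_j+\delta_j$, and so

$$f(\bar x)-f(y)\le\delta_j+2^{j+2-J}\|y-\bar x\|\qquad\text{for all }y\text{ and }0\le j\le J. \tag{9}$$

*Second phase.* For $\tau>0$, let $y(\tau)$ minimize $f+\|\cdot-\bar x\|^2/(2\tau)$, and put $g(\tau)=(\bar x-y(\tau))/\tau\in\partial f(y(\tau))$. Both maps are continuous, and $y(\tau)\to\bar x$ as $\tau\to0$. Comparison with a minimizer of $f$ shows that $\|y(\tau)-\bar x\|\le7/3$. It also shows that $g(\tau)\to0$ and $f(y(\tau))\to\min f$ as $\tau\to\infty$.

Start with $\tau_0=0$ and $y_0=\bar x$, and at each stage make a call at $y_k$. If $f(y_k)-\min f<\varepsilon$, we obtain a minimizer. Otherwise $e_{y_k}(g(\tau))$ tends to $0$ as $\tau\downarrow\tau_k$, and to a limit at least $\varepsilon$ as $\tau\to\infty$. It therefore equals $\varepsilon/2$ at some $\tau_{k+1}>\tau_k$. The call allows us to find such a value, because $g(\tau)$ is the only $g$ with $\bar x-\tau g\in\partial f^*(g)$. Put $y_{k+1}=y(\tau_{k+1})$.

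For $k\ge1$, write $g_k=g(\tau_k)$, $G_k=\|g_k\|$ and $D_k=\|y_k-\bar x\|=\tau_kG_k$. The subgradient and Cauchy–Schwarz inequalities give

$$\varepsilon/2\le(g_k-g_{k+1})'(y_k-y_{k+1})\le(G_k-G_{k+1})(D_{k+1}-D_k). \tag{10}$$

The last two factors cannot both be negative, since $\tau_k$ increases. Thus $G_k$ decreases and $D_k$ increases.

We also have $G_kD_k\le f(\bar x)-f(y_k)$. By (9), $G_k\le5\cdot2^{j-J}$ whenever $D_k\in\,]r_j,4r_j]$. Summing the square roots of (10) and applying Cauchy–Schwarz, we find that at most $1+(40\rho\,2^{-J-j})^{1/2}$ indices $k$ lie in this range. Likewise, since $G_k\le1$, at most $1+(2\rho\,4^{-J})^{1/2}$ indices have $D_k\le r_J$. These ranges cover $[0,4]$. The total number of calls is therefore

$$O\bigl(4^J+J+(\rho\,2^{-J})^{1/2}\bigr)=O(\rho^{2/5}).\qquad\square$$

### 5.2. The Lower Bound

**Proposition 19.** *In the setting of Theorem 5, if $\rho\ge4800N^{5/2}$, no randomized method with $N-1$ calls finds a minimizer of every function with probability greater than $1/2$.*

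*Proof.* Let $S=20N$. Scale so that $L=3$ and $R=S\sqrt N$. Then $\varepsilon\le1/(4S)$. With the $i_j$ as in Lemma 9, define

$$m_r(x)=\max\Bigl\{2\|x^-\|-S,\ \ \|x\|-2R,\ \ \max_{1\le j\le r}(-x_{i_j}-8j)\Bigr\},$$

$$Q(x)=\max\bigl\{-w'x-\tfrac S2\|w\|^2\ \big|\ w\ge0,\ \|w\|\le1\bigr\}.$$

The maximum defining $Q$ is attained at $w(x)=x^-/\max\{S,\|x^-\|\}$, and $\nabla Q=-w$. Let $\Psi(t)$ equal $0$ for $t\le-S$, $(t+S)^2/(2S)$ for $-S\le t\le0$, and $t+S/2$ for $t\ge0$.

The functions $f_r=\Psi\circ m_r+Q$ are convex, nonnegative and 3-Lipschitz. The function to be minimized is $f_N$. It vanishes at the point with all $x_{i_j}=S$ and the other coordinates zero, which has norm $R$.

In this proof, $x$ *touches* $i$ if $w(x)_i>1/S$, or if $\|x\|<2R$ and $x_i>1$. At most $5R^2$ coordinates are touched. Suppose that $x$ touches none of $i_k,\dots,i_N$. Then

$$m_N(x)\ge m_k(x)\ge-8k-1. \tag{11}$$

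The functions $f_k$ and $f_N$ agree on the open set

$$\Omega=\{y\mid-y_{i_l}-8l<m_k(y)\text{ for all }l>k\}.$$

Let $r\in\{k,N\}$ and $g\in\partial f_r(y)$, and suppose that $e_x(g)<2\varepsilon$, where $e_x$ is computed for $f_r$. We claim that $y\in\Omega$.

Write $\alpha=m_r(x)$ and $\beta=m_r(y)$. By the chain rule and the strong concavity in the definition of $Q$,

$$\frac1{2S}>e_x(g)\ge\bigl[\Psi(\alpha)-\Psi(\beta)-\Psi'(\beta)(\alpha-\beta)\bigr]+\frac S2\|w(x)-w(y)\|^2. \tag{12}$$

In particular, $\|w(x)-w(y)\|<1/S$. If $y\notin\Omega$, then $\beta\le-y_{i_l}-8l$ for some $l>k$. This implies $2\|y^-\|-S\le\|y^-\|$, so that $y^-=Sw(y)$ and hence $y_{i_l}^-\le2$. Using (11), we get

$$-S\le\beta\le-8k-6\le\alpha-5.$$

Since $\Psi''=1/S$ on $]\beta,\beta+5[$, the bracket in (12) is at least $25/(2S)$. This contradiction proves the claim. Taking $y=x$ shows that $f_k(x)=f_N(x)$.

Now let $g\in\partial_\varepsilon f_r(x)$ be arbitrary. Take $\tilde g$ in the relative interior of $\operatorname{dom}f_r^*$ and put $g_t=(1-t)g+t\tilde g$. For small $t>0$ we have $e_x(g_t)<2\varepsilon$, and $g_t\in\partial f_r(y_t)$ for some $y_t$ [15, Theorems 23.4 and 23.5]. By the claim $y_t\in\Omega$, so $f_k^*(g_t)=f_N^*(g_t)$. Passing to the limit along the segment [15, Corollary 7.5.1] gives $f_k^*(g)=f_N^*(g)$.

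Hence $f_k$ and $f_N$ give the same answer at $x$, and Lemma 9 applies. By (11), an output that does not touch $i_N$ has $m_N\ge-S/2$. Its value is then at least $S/8$, whereas $\min f_N=0$. □

Propositions 18 and 19 prove Theorem 5.
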